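\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Delay-independent admissibility of retarded diagonal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a scalar control operator $B$ is infinite-time admissible, regardless of the delays, for the system $\dot z(t)=Az(t)+\sum_{j=1}^dA_jz(t-\tau_j)+Bu(t)$, where $A,A_1,\dots,A_d$ are diagonal on $l^2$. Each delay may be distributed according to a complex measure of total variation at most one. We prove that the gain from $u\in L^2$ to $z(t)$ is bounded uniformly over all such distributions if and only if it is bounded uniformly for the undelayed generators $A+\sum_jw_jA_j$, $|w_j|=1$. This is an explicit Carleson condition on the eigenvalues. If the $A_j$ are bounded and $A$ has compact resolvent, we deduce that the set of point delays for which $B$ is admissible is open or meagre. It can be meagre and of full measure.
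\end{abstract}

\noindent{\bf 2020 Subject Classification:} 34K30, 34K35, 93C23, 93B28, 30H10

\section{Introduction}

A delay is often the least accurately known parameter of a model. It may differ between realisations of the same process, and a single delay frequently stands in for a whole distribution of them. Properties that hold whatever the delay may be are therefore of particular value. For stability this is a classical subject. Here we raise the corresponding question for admissibility of a control operator.

We consider systems on $X=l^2$ of the form
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}
\displaystyle\dot z(t)=Az(t)+\sum_{j=1}^dA_j\int_{[0,\infty)}z(t-\sigma)\,d\nu_j(\sigma)+Bu(t),\\[3mm]
z(t)=0\quad\hbox{for }t\le0.
\end{array}\right.
\end{equation}
The operators $A$ and $A_j$ are diagonal, with eigenvalues $(\lambda_k)_{k\in\NN}$ and $(\gamma_{jk})_{k\in\NN}$, the control operator $B$ is given by a sequence $(b_k)_{k\in\NN}$, and $u\in L^2(0,\infty;\CC)$. Components with $b_k=0$ vanish identically, so we assume throughout that every $b_k\ne0$. The $\nu_j$ are complex Borel measures of total variation at most one, and we call $\nu=(\nu_1,\dots,\nu_d)$ a \emph{delay law}. The choice $\nu_j=\delta_{\tau_j}$ gives point delays, while $\nu_j=w_j\delta_0$ gives the undelayed system with generator $A+\sum_jw_jA_j$.

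Let $M(\nu)$ be the least constant such that $\norm{z(t)}\le M(\nu)\norm{u}_{L^2}$ for all $t$ and $u$. For point delays, finiteness of this gain is infinite-time admissibility. We want to know for which $B$ the gain has a bound that does not depend on the delays.

The earlier admissibility results treat one system at a time. For undelayed diagonal systems the criterion is a Carleson measure condition, due to Ho and Russell \cite{HR} and Weiss \cite{W}. Jacob and Partington \cite{JP} proved that a resolvent estimate suffices for any contraction semigroup with scalar input, and diagonal Volterra equations with a given kernel were studied in \cite{HJPP}. Diagonal systems with a state delay appear in \cite{PZ}. The work closest to ours is that of Kapica, Partington and Zawiski \cite{KPZ}. For one fixed point delay and bounded $A_1$ they compute the squared $L^2$ norm $J_k$ of the $k$-th fundamental solution, and show that $\sum_k|b_k|^2J_k<\infty$ is sufficient for admissibility. We know of no earlier criterion for admissibility independent of the delay.

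The form of our answer is suggested by stability theory. A finite-dimensional system with one delay is stable for every value of that delay if $A+wA_1$ is a Hurwitz matrix whenever $|w|=1$; see \cite{K,HIT,SG}. Our main result, Theorem~\ref{thm:main}, is a quantitative counterpart for \eqref{eq:system}:
\begin{equation}\label{eq:principle}
\sup_\nu M(\nu)\le C_d\sup_{|w_1|=\dots=|w_d|=1}M(w_1\delta_0,\dots,w_d\delta_0),
\end{equation}
where $C_d$ depends only on $d$. Thus, up to a constant, no delay is worse than a constant phase, and the question reduces to a family of Carleson conditions. The operators $A_j$ need not be bounded, and no uniform stability margin is required.

Point delays alone already force the same condition when $\sum_j|\gamma_{jk}|\le\theta|\lambda_k|$ for some $\theta<1$ (Theorem~\ref{thm:point}). When the $A_j$ are bounded and $|\lambda_k|\to\infty$ we obtain a dichotomy (Theorem~\ref{thm:dichotomy}). If, in addition, $\sum_j|\gamma_{jk}|<-\re\lambda_k$ for all $k$, it says that admissibility on any non-empty open set of point delays implies a uniform bound for all delay laws. This recalls the passage from local to global stability in the delays for difference equations \cite[Section 9.6]{HVL}.

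Inequality \eqref{eq:principle} is not a formal one. It fails in $l^1$, and so does its analogue for the sum $\sum_k|b_k|^2J_k$ (Subsection~\ref{ex:l1}). Our proof starts from the link between resolvent estimates and bounded mean oscillation that underlies \cite{Bo,JP}; see also \cite{T}. The constants obtained from this link deteriorate with the strength of the delay. We compensate for the loss by showing that a strongly delayed component carries little mass near its resonances.

The paper is arranged in the following way. Section~\ref{sec:2} collects the analytic tools and formulates the problem. Section~\ref{sec:3} treats a single component, then the whole system, and finally point delays. Examples are in Section~\ref{sec:4}, and one technical proof is placed in the Appendix.

\section{Preliminaries}\label{sec:2}

We write $\CC_+$ for the open right half-plane, $\DD$ for the open unit disc and $\TT$ for the unit circle. The norm of $L^q(\RR)$ is $\norm{\cdot}_q$. By the Paley--Wiener theorem the Laplace transform maps $L^2(0,\infty)$ isometrically onto the Hardy space $H^2(\CC_+)$, where $\norm{F}^2=\frac1{2\pi}\int_\RR|F(i\omega)|^2\,d\omega$.

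Two elementary inequalities will be used repeatedly. Let $V\ge0$ be bounded and continuous on $\overline{\CC_+}$ and harmonic in $\CC_+$. If $I$ is an interval of length $\ell$ and $\omega\in I$, then the Poisson kernel for the point $\ell+i\omega$ is at least $1/(2\pi\ell)$ on $iI$. Hence
\begin{equation}\label{eq:average}
\frac1\ell\int_IV(i\eta)\,d\eta\le2\pi V(\ell+i\omega).
\end{equation}
Next, for $\zeta,\zeta'\in\CC$ and $t,c>0$,
\begin{equation}\label{eq:compare}
|\zeta|\ge t,\quad\re\zeta'\ge t,\quad|\zeta-\zeta'|\le ct
\qquad\Longrightarrow\qquad
\re\frac1\zeta\le(1+c)^3\re\frac1{\zeta'},
\end{equation}
because $\re\zeta\le(1+c)\re\zeta'$ and $|\zeta'|\le(1+c)|\zeta|$.

We also need two standard results of real analysis. The first follows from the John--Nirenberg theorem \cite[Chapter VI]{G}.

\begin{prop}\label{prop:JN}
Let $f\in L^2(\RR)$, $\Gamma>0$ and $q>1$. Suppose that for each bounded interval $I$ there is a constant $c_I$ with $\int_I|f-c_I|^2\le\Gamma|I|$. Then $\norm{f}_{2q}^{2q}\le C_q\Gamma^{q-1}\norm{f}_2^2$.
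\end{prop}
\begin{proof}
The Calder\'on--Zygmund decomposition gives disjoint intervals of total length at most $\norm f_2^2/\Gamma$, such that $|f|^2$ has mean at most $2\Gamma$ on each of them and $|f|^2\le\Gamma$ a.e.\ outside them. By the John--Nirenberg theorem the mean of $|f|^{2q}$ on each of these intervals is at most $C_q\Gamma^q$.
\end{proof}

The second is a dyadic form of the Burkholder--Rosenthal inequality \cite{Bu}. When $\ell$ is an integer power of $2$, let $\EE_\ell$ denote averaging over the dyadic intervals of length $\ell$.

\begin{prop}\label{prop:Rosenthal}
Let $q>1$ and let $\ell_0\ge\ell_1\ge\dots\ge\ell_L$ be integer powers of $2$. If $0\le Y_n\in L^q(\RR)$ and $Y_n=\EE_{\ell_n}Y_n$ for $1\le n\le L$, then
\[
\Big\|\sum_nY_n\Big\|_q^q\le C_q\Big(\Big\|\sum_n\EE_{\ell_{n-1}}Y_n\Big\|_q^q+\sum_n\norm{Y_n}_q^q\Big).
\]
\end{prop}
\begin{proof}
The partial sums $S_n$ satisfy $S_n^q-S_{n-1}^q\le C_q(Y_nS_{n-1}^{q-1}+Y_n^q)$. Since $S_{n-1}$ is constant on dyadic intervals of length $\ell_{n-1}$, we have $\int Y_nS_{n-1}^{q-1}\le\int(\EE_{\ell_{n-1}}Y_n)S_L^{q-1}$. Sum over $n$ and apply Young's inequality.
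\end{proof}

\subsection{The setting with a delay law}

Put
\[
g_k:=\sum_{j=1}^d|\gamma_{jk}|,\qquad m_k:=-\re\lambda_k-g_k,\qquad
\lambda_k(w):=\lambda_k+\sum_{j=1}^dw_j\gamma_{jk}\quad(w\in\overline{\DD}{}^d).
\]
Thus $-m_k$ is the maximum of $\re\lambda_k(w)$, and it is attained on $\TT^d$. We also write $\mu_k:=|b_k|^2$ and $\mu(K):=\sum_{k\in K}\mu_k$ for $K\subset\NN$.

For a delay law $\nu$ let $\hat\nu_j(s):=\int e^{-s\sigma}\,d\nu_j(\sigma)$. Then $\hat\nu=(\hat\nu_1,\dots,\hat\nu_d)$ is continuous from $\overline{\CC_+}$ to $\overline{\DD}{}^d$ and analytic in $\CC_+$. The characteristic function of the $k$-th component is
\[
\Delta_k(s):=s-\lambda_k(\hat\nu(s)).
\]
We read \eqref{eq:system} componentwise, which requires no growth condition on the sequences involved. The $k$-th equation has the unique solution $z_k=b_k\,r_k*u$, where the fundamental solution $r_k$ is exponentially bounded and has Laplace transform $1/\Delta_k(s)$ for large $\re s$ \cite[Chapter 3]{GLS}.

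\subsection{The admissibility problem}

\begin{defn}
The \emph{gain} of \eqref{eq:system} is
\[
M(\nu):=\sup\big\{\norm{z(t)}_{l^2}:\ t>0,\ \norm{u}_{L^2(0,\infty)}\le1\big\}\in[0,\infty].
\]
For $\tau\in(0,\infty)^d$ and $w\in\TT^d$ we abbreviate
\[
M(\tau):=M(\delta_{\tau_1},\dots,\delta_{\tau_d}),\qquad M_0(w):=M(w_1\delta_0,\dots,w_d\delta_0).
\]
\end{defn}

In \cite{KPZ}, where $d=1$ and $A_1$ is bounded, the forcing operator $\Phi_t$ sends $u$ to the pair $(z(t),z(t+\cdot))\in X\times L^2(-\tau,0;X)$. Clearly
\[
M(\tau)^2\le\sup_{t>0}\norm{\Phi_t}^2\le(1+\tau)M(\tau)^2.
\]
So $M(\tau)<\infty$ is exactly infinite-time admissibility in the sense of that paper. We compare different delays by means of $M$, since the factor $1+\tau$ only reflects the length of the stored history.

\begin{prop}\label{prop:dual}
For every delay law,
\begin{equation}\label{eq:dual}
M(\nu)=\sup_y\Big\|\sum_ky_kb_kr_k\Big\|_{L^2(0,\infty)},
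\end{equation}
where $y$ runs over the finitely supported sequences with $\norm y_{l^2}\le1$. If $M(\nu)<\infty$, then every $1/\Delta_k$ belongs to $H^2(\CC_+)$ and
\begin{equation}\label{eq:resolvent}
2\re s\sum_k\frac{\mu_k}{|\Delta_k(s)|^2}\le M(\nu)^2\qquad\forall s\in\CC_+.
\end{equation}
\end{prop}
\begin{proof}
We have $\sum_ky_kz_k(t)=\int_0^t\sum_ky_kb_kr_k(\sigma)u(t-\sigma)\,d\sigma$. Taking the supremum over $u$, $t$ and $y$ gives \eqref{eq:dual}. If it is finite, then $r_k\in L^2$, and its Laplace transform equals $1/\Delta_k$ throughout $\CC_+$ by analytic continuation. Integration against $e^{-s\sigma}$ gives $|\sum_ky_kb_k/\Delta_k(s)|\le M(\nu)(2\re s)^{-1/2}$ for every $y$ as above, which is \eqref{eq:resolvent}.
\end{proof}

\section{Retarded diagonal systems with arbitrary delays}\label{sec:3}

For $\omega\in\RR$, $w\in\TT^d$ and $h>0$ let
\[
Q(\omega,w,h):=\{k:|i\omega-\lambda_k(w)|\le h\},\qquad
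\kappa:=\sup_{\omega,w,h}\frac{\mu(Q(\omega,w,h))}{h}.
\]

\begin{defn}
The system satisfies \emph{condition} (C) if $m_k>0$ for every $k$ and $\kappa<\infty$.
\end{defn}

In other words, $\sum_k\mu_k\delta_{-\lambda_k(w)}$ is a Carleson measure on $\CC_+$, uniformly in $w\in\TT^d$. No delay appears in this condition. We use it in the following form.

\begin{lem}\label{lem:kernel}
If {\rm(C)} holds, then for $h>0$, $s\in\overline{\CC_+}$ and $w\in\overline{\DD}{}^d$,
\[
\sum_k\frac{\mu_kh}{|h+s-\lambda_k(w)|^2}\le2\kappa.
\]
\end{lem}
\begin{proof}
The partial sums are subharmonic in each $w_j$, so we may assume that $w\in\TT^d$. With $\omega=\im s$, the $k$-th denominator is at least $h^2+|i\omega-\lambda_k(w)|^2$. Hence the sum is at most
\[
\int_0^\infty\mu(Q(\omega,w,t))\frac{2ht}{(h^2+t^2)^2}\,dt\le\frac\pi2\kappa.\qedhere
\]
\end{proof}

\subsection{Analysis of a single component}

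Fix a delay law $\nu$. The strength of the delay at the frequency scale $h\ge0$ will be measured by
\[
\Omega_j(h):=\int(1-e^{-h\sigma})\,d|\nu_j|(\sigma),\qquad
\psi_k(h):=h+\sum_{j=1}^d|\gamma_{jk}|\Omega_j(h).
\]
These functions are continuous, concave and nondecreasing, and they vanish at $0$. In particular each of them satisfies $f(ch)\le cf(h)$ for $c\ge1$. The ratio $\psi_k(h)/h$ is nonincreasing and tends to $1$ as $h\to\infty$. For an undelayed system it is identically $1$.

Each $\hat\nu_j(s)$ is the integral of $\xi e^{-s\sigma}$ against a probability measure in the variables $(\xi,\sigma)\in\TT\times[0,\infty)$. To see this, take the polar decomposition of $\nu_j$ and divide any missing mass equally between $(1,0)$ and $(-1,0)$. Rotate the $j$-th of these measures by $\arg\gamma_{jk}$, multiply it by $|\gamma_{jk}|$ and sum over $j$. This gives a positive measure $\alpha_k$ of mass $g_k$ such that
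\begin{equation}\label{eq:representation}
\begin{split}
\Delta_k(s)&=s-i\im\lambda_k+m_k+\int(1-\xi e^{-s\sigma})\,d\alpha_k,\\
\psi_k(h)&=h+\int(1-e^{-h\sigma})\,d\alpha_k.
\end{split}
\end{equation}
When $m_k>0$ we set
\[
P_k(s):=\re\frac1{\Delta_k(s)},\qquad s\in\overline{\CC_+}.
\]
In the rest of this subsection $k$ is fixed with $m_k>0$, and we omit it from the notation.

\begin{lem}\label{lem:basic}
For $s,s'\in\overline{\CC_+}$ the following hold.
\begin{itemize}
\item[(i)] $\re\Delta(s)\ge m+\psi(\re s)$ and $2\re\Delta(s)=2m+\psi(2\re s)+\int|1-\xi e^{-s\sigma}|^2\,d\alpha$.
\item[(ii)] $|\hat\nu_j(s)-\hat\nu_j(s')|\le4\Omega_j(|s-s'|)$ and $|\Delta(s)-\Delta(s')|\le4\psi(|s-s'|)$.
\item[(iii)] $1/\Delta\in H^2(\CC_+)$. The function $P$ is positive, bounded and continuous on $\overline{\CC_+}$ and harmonic in $\CC_+$, and $\int_\RR P(x+i\omega)\,d\omega=\pi$ for every $x\ge0$.
\end{itemize}
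\end{lem}
\begin{proof}
Part (i) follows from \eqref{eq:representation} and the identity $2\re(1-\zeta)=|1-\zeta|^2+1-|\zeta|^2$. Part (ii) follows from $|e^{-s\sigma}-e^{-s'\sigma}|\le2\min\{1,|s-s'|\sigma\}$ and
\begin{equation}\label{eq:min}
\min\{1,x\}\le2(1-e^{-x}),\qquad x\ge0.
\end{equation}
For (iii), note that $\re\Delta\ge m$ and $|\Delta(s)-(s-\lambda)|\le g$. So $1/\Delta(s)-1/(s-\lambda)$ is analytic in $\CC_+$, continuous on $\overline{\CC_+}$ and $O(|s|^{-2})$ there. Its integral over each vertical line is therefore zero, while that of $\re\,(s-\lambda)^{-1}$ is $\pi$.
\end{proof}

The total mass of $P$ on the imaginary axis is thus the same for all delay laws. The next lemma shows that, when the delay is strong, little of this mass lies where $\Delta$ is small.

\begin{lem}\label{lem:mass}
Let $\varepsilon>0$ and suppose that $E:=\{\omega\in\RR:|\Delta(i\omega)|\le\varepsilon\}$ is non-empty. Then its diameter $v$ satisfies
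\begin{equation}\label{eq:diameter}
v\le2\varepsilon+4\sqrt{\varepsilon\psi(v)},
\end{equation}
and
\begin{equation}\label{eq:mass}
\int_EP(i\omega)\,d\omega\le12\pi\sqrt{\frac{\varepsilon}{\psi(\varepsilon)}}.
\end{equation}
\end{lem}
\begin{proof}
\begin{itemize}
\item[1.] The set $E$ is compact, and we may assume that $v>0$. Let $\omega_0$ and $\omega_0+v$ be its extreme points, and put $\eta:=\xi e^{-i\omega_0\sigma}$ and $\eta':=\eta e^{-iv\sigma}$. By Lemma~\ref{lem:basic}(i),
\[
\int|1-\eta|^2\,d\alpha\le2\varepsilon,\qquad\int|1-\eta'|^2\,d\alpha\le2\varepsilon.
\]
By \eqref{eq:representation},
\[
v+\int\im(\eta-\eta')\,d\alpha=\im\big(\Delta(i\omega_0+iv)-\Delta(i\omega_0)\big)\le2\varepsilon.
\]
\item[2.] We claim that
\[
\im(\eta-\eta')\ge-\min\{1,v\sigma\}\big(|1-\eta|+|1-\eta'|\big).
\]
For $v\sigma\ge1$ this is the triangle inequality. For $v\sigma<1$ write
\[
\eta-\eta'=(1-e^{-iv\sigma})-(1-\eta)(1-e^{-iv\sigma}).
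\]
The first term has imaginary part $\sin v\sigma\ge0$, and the second has modulus at most $v\sigma|1-\eta|$. This proves the claim. By \eqref{eq:min} we have $\int\min\{1,v\sigma\}^2\,d\alpha\le2\psi(v)$, so point 1 and the Cauchy--Schwarz inequality give \eqref{eq:diameter}.
\item[3.] By \eqref{eq:average} and Lemma~\ref{lem:basic}(i),
\[
\int_EP(i\omega)\,d\omega\le2\pi vP(v+i\omega_0)\le2\pi\frac v{\psi(v)}.
\]
If $v\le\varepsilon$, then $v/\psi(v)\le\varepsilon/\psi(\varepsilon)$. If $v>\varepsilon$, then \eqref{eq:diameter} gives $v/\psi(v)\le2\varepsilon/\psi(\varepsilon)+4\sqrt{\varepsilon/\psi(\varepsilon)}$. As $\varepsilon/\psi(\varepsilon)\le1$, both cases yield \eqref{eq:mass}.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of the whole system}

In the next three statements we assume that (C) holds with $\kappa\le1$, that $\nu$ is an arbitrary delay law and that $K\subset\NN$ is finite. Constants depend only on their subscripts. We first estimate sums of the $P_k$ at some distance from the imaginary axis.

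\begin{lem}\label{lem:smooth}
Let $q>1$ and $N\ge2$, and let $h_k>0$ satisfy $\psi_k(h_k)\le Nh_k$ for $k\in K$. Then
\[
\int_\RR\Big(\sum_{k\in K}\mu_kP_k(h_k+i\omega)\Big)^q\,d\omega\le C_q(\log N)^{q-1}\mu(K).
\]
\end{lem}
\begin{proof}
\begin{itemize}
\item[1.] For $\re s>-h_k$ define the bounded analytic function
\[
\varphi_k(s):=\frac1{\Delta_k(s+h_k)}\Big(\sqrt{2m_k+\psi_k(2h_k)},\ 1-\xi e^{-(s+h_k)\sigma}\Big)\in\CC\oplus L^2(\alpha_k).
\]
Fix $s$ with $x:=\re s>0$, and put
\[
D_k:=\psi_k(2x+2h_k)-\psi_k(2h_k),\qquad R_k:=|\Delta_k(s+h_k)|.
\]
Lemma~\ref{lem:basic}(i) gives
\[
\norm{\varphi_k(i\omega)}^2=2P_k(h_k+i\omega),\qquad\norm{\varphi_k(s)}^2=2P_k(h_k+s)-D_k/R_k^2.
\]
Both $\varphi_k$ and $P_k(h_k+\cdot)$ are the Poisson integrals of their boundary values. If $\Pi_s$ is the Poisson measure for $s$, it follows that
\begin{equation}\label{eq:variance}
\int_\RR\norm{\varphi_k(i\omega)-\varphi_k(s)}^2\,d\Pi_s(\omega)=D_k/R_k^2.
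\end{equation}
\item[2.] By Lemma~\ref{lem:basic} we have $R_k\ge\psi_k(x+h_k)\ge D_k/2$ and $|\Delta_k(s)|\le R_k+4\psi_k(h_k)\le5R_k$. So if $h\le D_k<2h$, then $|h+\Delta_k(s)|\le7R_k$. Lemma~\ref{lem:kernel} with $w=\hat\nu(s)$ gives
\[
\sum_{k\in K:\ h\le D_k<2h}\mu_k\frac{D_k}{R_k^2}\le98\sum_k\frac{\mu_kh}{|h+\Delta_k(s)|^2}\le196.
\]
The definition of $\psi_k$ gives $D_k\ge2x$, and concavity together with the hypothesis gives $D_k\le2Nx$. Hence
\[
\sum_{k\in K}\mu_kD_k/R_k^2\le196(1+\log_2N).
\]
\item[3.] Let $f(\omega):=\big(\sum_{k\in K}\mu_k\norm{\varphi_k(i\omega)}^2\big)^{1/2}$. Then $\norm f_2^2=2\pi\mu(K)$ by Lemma~\ref{lem:basic}(iii). Given an interval $I$, take $s=|I|+i\omega_0$ with $\omega_0\in I$, and $c_I:=\big(\sum_{k\in K}\mu_k\norm{\varphi_k(s)}^2\big)^{1/2}$. The triangle inequality, \eqref{eq:variance} and point 2 give
\[
\frac1{|I|}\int_I|f-c_I|^2\le2\pi\int_\RR|f-c_I|^2\,d\Pi_s\le392\pi(1+\log_2N).
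\]
Proposition~\ref{prop:JN} completes the proof.\qedhere
\end{itemize}
\end{proof}

On the imaginary axis itself the oscillation of $\hat\nu$ is no longer damped. The next lemma shows that this costs a power of $N$. What matters is that the power does not depend on $q$.

\begin{lem}\label{lem:technical}
Let $q>1$ and $N\ge2$, and let $t_k>0$ satisfy $\psi_k(t_k)\le Nt_k$ for $k\in K$. Then
\[
\int_\RR\Big(\sum_{k\in K}\mu_k\re\frac1{t_k+\Delta_k(i\omega)}\Big)^q\,d\omega\le C_{q,d}N^{8d}\mu(K).
\]
\end{lem}

The proof is given in the Appendix. For large $q$ this loss is outweighed by the gain in Lemma~\ref{lem:mass}.

\begin{prop}\label{prop:cubic}
We have
\[
\int_\RR\Big(\sum_{k\in K}\mu_kP_k(i\omega)\Big)^3\,d\omega\le C_d\,\mu(K).
\]
\end{prop}
\begin{proof}
\begin{itemize}
\item[1.] For each $k$ the sets
\[
S_{k,N}:=\Big\{\omega:\ \frac N2\le\frac{\psi_k(|\Delta_k(i\omega)|)}{|\Delta_k(i\omega)|}<N\Big\},\qquad N=2,4,8,\dots,
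\]
partition $\RR$. Put $H_N(\omega):=\sum_{k\in K}\mu_kP_k(i\omega)\mathbf 1_{S_{k,N}}(\omega)$.
\item[2.] Suppose that $N\ge4$ and $S_{k,N}\ne\emptyset$. There is then a largest $\varepsilon>0$ with $\psi_k(\varepsilon)\ge N\varepsilon/2$, and $|\Delta_k(i\omega)|\le\varepsilon$ on $S_{k,N}$. So \eqref{eq:mass} gives
\[
\norm{H_N}_1\le12\pi\sqrt{2/N}\,\mu(K).
\]
For $N=2$ the same bound follows from Lemma~\ref{lem:basic}(iii).
\item[3.] Let $t_k:=\min\{t\ge m_k:\psi_k(t)\le Nt\}$. Since $|\Delta_k(i\omega)|\ge m_k$, on $S_{k,N}$ we have $|\Delta_k(i\omega)|\ge t_k$, and consequently
\[
P_k(i\omega)\le4\re\frac1{t_k+\Delta_k(i\omega)}.
\]
Lemma~\ref{lem:technical} yields $\norm{H_N}_q^q\le C_{q,d}N^{8d}\mu(K)$.
\item[4.] Take $q=32d+5$. By H\"older's inequality and points 2 and 3,
\[
\norm{H_N}_3^3\le\norm{H_N}_1^{\frac{q-3}{q-1}}\big(\norm{H_N}_q^q\big)^{\frac2{q-1}}\le C_dN^{-\frac1{q-1}}\mu(K).
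\]
Summing the norms $\norm{H_N}_3$ over $N=2,4,8,\dots$ gives the result.\qedhere
\end{itemize}
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For the diagonal system \eqref{eq:system} the following are equivalent:
\begin{itemize}
\item[(i)] $M(\nu)$ is bounded uniformly over all delay laws $\nu$;
\item[(ii)] $M_0(w)$ is bounded uniformly over $w\in\TT^d$;
\item[(iii)] condition {\rm(C)} holds.
\end{itemize}
In that case, with a constant $C_d$ depending only on $d$,
\[
\frac\kappa2\le\sup_{w\in\TT^d}M_0(w)^2\le\sup_\nu M(\nu)^2\le C_d\,\kappa.
\]
\end{thm}
\begin{proof}
\begin{itemize}
\item[1.] Clearly (i) implies (ii). Assume (ii). Then $e^{\lambda_k(w)t}$ is square integrable on $(0,\infty)$ for every $w\in\TT^d$, so $m_k>0$. For $k\in Q(\omega,w,h)$ we have $|h+i\omega-\lambda_k(w)|\le2h$. Thus \eqref{eq:resolvent} at $s=h+i\omega$ gives $\mu(Q(\omega,w,h))\le2M_0(w)^2h$. This proves (iii) and the lower bound.
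\item[2.] Assume (iii), and rescale $B$ so that $\kappa=1$. Fix $\nu$, and let $y$ be as in \eqref{eq:dual}. On the imaginary axis $2P_k=1/\Delta_k+1/\overline{\Delta_k}$, and boundary values of $H^2(\CC_+)$ functions are orthogonal to conjugates of such boundary values. Therefore
\begin{equation}\label{eq:realpart}
\Big\|\sum_ky_kb_kr_k\Big\|_{L^2(0,\infty)}^2
=\frac1{2\pi}\int_\RR\Big|\sum_k\frac{y_kb_k}{\Delta_k(i\omega)}\Big|^2d\omega
\le\frac2\pi\int_\RR\Big(\sum_k|y_kb_k|P_k(i\omega)\Big)^2d\omega.
\end{equation}
\item[3.] For $n\in\mathbb Z$ put
\[
K_n:=\{k:2^n\le|y_k/b_k|<2^{n+1}\},\qquad G_n(\omega):=\sum_{k\in K_n}\mu_kP_k(i\omega),\qquad x_n:=4^n\mu(K_n).
\]
Then $\sum_nx_n\le1$, and the last sum in \eqref{eq:realpart} is at most $2\sum_n2^nG_n$. We have $\norm{G_n}_1=\pi\mu(K_n)$, and $\norm{G_n}_3^3\le C_d\mu(K_n)$ by Proposition~\ref{prop:cubic}. Hence also $\norm{G_n}_{3/2}^{3/2}\le C_d\mu(K_n)$. For $n\le n'$ this gives
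\[
2^{n+n'}\int_\RR G_nG_{n'}\le2^{n+n'}\norm{G_n}_3\norm{G_{n'}}_{3/2}\le C_d\,2^{-(n'-n)/3}x_n^{1/3}x_{n'}^{2/3}.
\]
Since $x_n^{1/3}x_{n'}^{2/3}\le x_n+x_{n'}$, the sum over all $n\le n'$ is bounded by a constant depending only on $d$. By \eqref{eq:dual} and \eqref{eq:realpart}, so is $M(\nu)^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of point delays}

At the frequency $\omega$ a point delay $\tau_j$ acts as the phase $e^{-i\omega\tau_j}$. We use this to recover (C) from point delays alone.

\begin{lem}\label{lem:test}
Let $\tau\in(0,\infty)^d$ and $M(\tau)<\infty$.
\begin{itemize}
\item[(i)] Let $w_j=e^{-i\omega\tau_j}$ for all $j$. If $g_k\max_j\tau_j\le L$ for all $k\in Q(\omega,w,h)$, then
\[
\mu(Q(\omega,w,h))\le\tfrac12(2+L)^2M(\tau)^2h.
\]
\item[(ii)] If $\kappa<\infty$, then {\rm(C)} holds.
\end{itemize}
\end{lem}
\begin{proof}
For $k\in Q(\omega,w,h)$ we have
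\[
|\Delta_k(h+i\omega)|=\Big|h+i\omega-\lambda_k(w)+\sum_j\gamma_{jk}w_j(1-e^{-h\tau_j})\Big|\le(2+L)h,
\]
so (i) follows from \eqref{eq:resolvent}.

If $\kappa<\infty$, then no $\lambda_k(w)$ with $w\in\TT^d$ lies on the imaginary axis. The real parts of these numbers fill $[\re\lambda_k-g_k,\re\lambda_k+g_k]$, so either $m_k>0$ or $\re\lambda_k>g_k$. In the second case the closed disc with centre $\lambda_k$ and radius $g_k$ lies in $\CC_+$, and $s\mapsto\lambda_k(\hat\nu(s))$ maps it into itself. By Brouwer's theorem $\Delta_k$ then has a zero in $\CC_+$, contrary to Proposition~\ref{prop:dual}.
\end{proof}

\begin{thm}\label{thm:point}
Suppose that $g_k\le\theta|\lambda_k|$ for all $k$, where $0\le\theta<1$. Then $M(\tau)$ is bounded on $(0,\infty)^d$ if and only if {\rm(C)} holds, and
\[
\sup_\nu M(\nu)\le\frac{C_d}{1-\theta}\sup_{\tau\in(0,\infty)^d}M(\tau).
\]
\end{thm}
\begin{proof}
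Sufficiency of (C) is contained in Theorem~\ref{thm:main}. Suppose that $M^*:=\sup_\tau M(\tau)<\infty$, and fix $\omega$, $w$ and $h$.

If $|\omega|\ge h/3$, choose $\tau_j\in(0,2\pi/|\omega|]$ with $e^{-i\omega\tau_j}=w_j$. For $k\in Q(\omega,w,h)$ we have
\[
(1-\theta)g_k\le(1-\theta)|\lambda_k|\le|\lambda_k(w)|\le4|\omega|.
\]
So Lemma~\ref{lem:test}(i) applies with $L=8\pi/(1-\theta)$. If $|\omega|<h/3$, then $Q(\omega,w,h)\subset Q(h,w,3h)$, and the latter set is of the type just treated. Thus $\kappa\le\frac32(2+L)^2(M^*)^2$. Lemma~\ref{lem:test}(ii) and Theorem~\ref{thm:main} finish the proof.
\end{proof}

When the $A_j$ are bounded and $A$ has compact resolvent, the uniform bound need not be assumed. Consider the sets of admissible and of stable delays,
\begin{align*}
\mathcal D&:=\{\tau\in(0,\infty)^d:M(\tau)<\infty\},\\
\mathcal S&:=\{\tau\in(0,\infty)^d:\hbox{no $\Delta_k$ has a zero in }\overline{\CC_+}\}.
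\end{align*}

\begin{thm}\label{thm:dichotomy}
Suppose that $A_1,\dots,A_d$ are bounded and that $|\lambda_k|\to\infty$.
\begin{itemize}
\item[(i)] If {\rm(C)} holds after finitely many components are deleted, then $\mathcal D=\mathcal S$ and this set is open.
\item[(ii)] Otherwise $\mathcal D$ is meagre.
\end{itemize}
If, in addition, $m_k>0$ for every $k$, then either $\mathcal D$ is meagre or $\sup_\nu M(\nu)<\infty$.
\end{thm}
\begin{proof}
\begin{itemize}
\item[1.] For point delays $\Delta_k$ is entire, and $|\Delta_k(s)-(s-\lambda_k)|\le g_k$ on $\overline{\CC_+}$. Hence $r_k\in L^2$ if and only if $\Delta_k$ has no zero in $\overline{\CC_+}$. Such zeros lie in a compact set independent of $\tau$, so for each $k$ this is an open condition on $\tau$. Under the hypothesis of (i) the undeleted components have no such zeros, and they have finite joint gain for every $\tau$ by Theorem~\ref{thm:main}. This proves (i).
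\item[2.] Suppose that $\mathcal D$ is not meagre. For fixed $k$, $t$ and $u$, the value $z_k(t)$ depends continuously on $\tau$, by Gronwall's inequality. So $M(\tau)$ is a supremum of continuous functions, and the sets $\{\tau:M(\tau)\le n\}$ are closed. Their union is $\mathcal D$, so one of them contains a closed cube. Let this cube have side $\ell$ and lie in $(0,\tau^*]^d$.
\item[3.] Put $R:=2\pi/\ell$ and $g^*:=\sup_kg_k$. If $|\omega|\ge R$, then every $w\in\TT^d$ equals $(e^{-i\omega\tau_j})_j$ for some $\tau$ in the cube. Lemma~\ref{lem:test}(i), with $L=g^*\tau^*$, bounds $\mu(Q(\omega,w,h))/h$ uniformly for these $\omega$.

Delete the finitely many components with $|\lambda_k|<2R+g^*$. The others satisfy $|\lambda_k(w)|\ge2R$. If $|\omega|<R$ and $Q(\omega,w,h)$ contains one of them, then $h\ge R$ and $Q(\omega,w,h)\subset Q(R,w,3h)$. So the remaining system has $\kappa<\infty$, and it satisfies (C) by Lemma~\ref{lem:test}(ii). This proves (ii).
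\item[4.] If $m_k>0$, then $k\in Q(\omega,w,h)$ forces $h\ge m_k$. Restoring this component therefore increases $\kappa$ by at most $\mu_k/m_k$. The last assertion now follows from (ii) and Theorem~\ref{thm:main}.\qedhere
\end{itemize}
\end{proof}

\section{Examples}\label{sec:4}

Throughout this section $d=1$ and $\gamma_k:=\gamma_{1k}$. If $m_k>0$, then the choice $\omega=\im\lambda_k$, $w\gamma_k=|\gamma_k|$ and $h=m_k$ shows that
\begin{equation}\label{eq:single}
\kappa\ge\mu_k/m_k.
\end{equation}
For a point delay $\tau$ let $J_k(\tau):=\norm{r_k}_{L^2}^2$. When $m_k>0$, the formula for this quantity in \cite[Section 3.1]{KPZ} can be rearranged as
\begin{equation}\label{eq:J}
J_k(\tau)=\frac1{2\rho_k}\re\frac{1+\chi_k}{1-\chi_k},\qquad
\rho_k:=\sqrt{(\re\lambda_k)^2-|\gamma_k|^2},\qquad
\chi_k:=\frac{\gamma_ke^{-(\rho_k+i\im\lambda_k)\tau}}{|\re\lambda_k|+\rho_k}.
\end{equation}
The sufficient condition of \cite{KPZ} corresponds to the bound $M(\tau)^2\le\sum_k\mu_kJ_k(\tau)$, which also follows from \eqref{eq:dual}.

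\subsection{The heat equation}

Let $\lambda_k=-k^2$ and $|\gamma_k|\le\theta k^2$ with $\theta<1$. This allows a delay in the diffusion term itself. The ratio of $|i\omega-\lambda_k(w)|$ to $|i\omega+k^2|$ lies between $1-\theta$ and $1+\theta$, so (C) is equivalent to
\[
\sum_{k\le n}|b_k|^2=O(n^2).
\]
For instance, $b_k=\sqrt k$ gives a gain that is bounded over all delay laws. In this case $\sum_k\mu_kJ_k(\tau)$ diverges for every $\tau$, since $|\chi_k|\le\theta$ and $\rho_k\le k^2$.

\subsection{A damped Schr\"odinger equation}

Let $\lambda_k=-1+ik^2$ and $|\gamma_k|<1$, so that every component is stable for every delay. Then (C) is equivalent to
\begin{equation}\label{eq:Schrodinger}
\sup_k\frac{|b_k|^2}{1-|\gamma_k|}<\infty.
\end{equation}
Necessity is \eqref{eq:single}. For sufficiency note that $Q(\omega,w,h)$ has at most $2h+3$ elements, each with $1-|\gamma_k|\le\min\{1,h\}$. By Theorems~\ref{thm:main} and~\ref{thm:dichotomy}, the gain is bounded over all delay laws when \eqref{eq:Schrodinger} holds, and $\mathcal D$ is meagre when it fails.

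Take $\gamma_k=1-k^{-6}$ and $b_k=k^{-5/2}$. Then $B$ is bounded and \eqref{eq:Schrodinger} fails. On the other hand, in \eqref{eq:J} we have $\rho_k\ge k^{-3}$, $|\chi_k|\le1-k^{-6}$ and
\[
\frac{1+\chi_k}{1-\chi_k}=1+\frac2{\rho_k+ik^2}\frac{d}{d\tau}\log(1-\chi_k).
\]
As $|\log(1-\chi_k)|\le6\log k+3$, we obtain $\int_0^TJ_k(\tau)\,d\tau\le k^3(T+C)$ with an absolute constant $C$. So $\sum_k\mu_kJ_k(\tau)$ is locally integrable in $\tau$, and hence finite almost everywhere.

Thus $B$ is admissible for almost every delay, but not for a dense $G_\delta$ set of delays. In particular, an arbitrarily small change of the delay can destroy admissibility without destabilising any component.

\subsection{Bounded real eigenvalues}

Let $\lambda_k=-1$, $\gamma_k=-(1-k^{-6})$ and $b_k=k^{-5/2}$. Now $-1<\chi_k\le0$, so $J_k(\tau)\le k^3/2$ and
\[
M(\tau)^2\le\frac12\sum_kk^{-2}\qquad\forall\tau>0.
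\]
However, $\kappa=\infty$ by \eqref{eq:single}, even after finitely many components are deleted. Hence $\theta=1$ cannot be allowed in Theorem~\ref{thm:point}, and the assumption $|\lambda_k|\to\infty$ cannot be omitted from Theorem~\ref{thm:dichotomy}.

\subsection{Summability and the state space $l^1$}\label{ex:l1}

Put $\beta_k:=2^{-k}$ and let
\[
\lambda_k=-1+i\beta_k,\qquad\gamma_k=(1-8^{-k})e^{i\beta_k},\qquad\mu_k=8^{-k}.
\]
For $w=e^{-i\phi}$ with $|\phi|\le\pi$ we have $-\re\lambda_k(w)\ge8^{-k}+c(\phi-\beta_k)^2$, where $c>0$ is an absolute constant. Moreover, $|\phi-\beta_k|\ge2^{-k-2}$ for all but at most one $k$. For the undelayed system it follows that
\[
\norm{b_kr_k}_{L^2}^2=\frac{\mu_k}{2|\re\lambda_k(w)|}\le C2^{-k},
\]
apart from at most one term, which does not exceed $1/2$. Both $\sum_k\norm{b_kr_k}_{L^2}^2$ and $\sum_k\norm{b_kr_k}_{L^2}$ are therefore bounded uniformly in $w$. The second bound shows that the undelayed gains are uniformly bounded even when $z(t)$ is measured in $l^1$.

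For the point delay $\tau=1$, however, we have $0<\chi_k<1$ and $1-\chi_k\le8^{-k}+2\rho_k\le3\rho_k$. Hence
\[
\mu_kJ_k(1)\ge\frac{8^{-k}}{6\rho_k^2}\ge\frac1{12},
\]
and $\sum_k\mu_kJ_k(1)=\infty$. The gain into $l^1$ is infinite too. Otherwise the sums $\sum_{k\le n}\pm b_kr_k$ would be bounded in $L^2$, and averaging their squared norms over the signs would make this series converge.

So neither the summability condition nor the $l^1$ bound passes from constant phases to delays. By Theorem~\ref{thm:main}, the gain of the same system into $l^2$ is bounded over all delay laws.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:technical}}

Write
\[
U_k(\omega):=\re\frac1{t_k+\Delta_k(i\omega)}.
\]
Call an index $j$ \emph{active} if $\Omega_j\not\equiv0$. In that case $\Omega_j$ is strictly increasing, and otherwise $\nu_j$ is a multiple of $\delta_0$. Let $p$ be the number of active indices. We prove by induction on $p$, for all delay laws and all choices of $K$ and $(t_k)$ at once, that
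\begin{equation}\label{eq:induction}
\Big\|\sum_{k\in K}\mu_kU_k\Big\|_q^q\le CN^{8p}\mu(K).
\end{equation}
Here and below $C$ depends only on $q$ and $d$.

If $p=0$, then $\psi_k(h)=h$ and $U_k(\omega)=P_k(t_k+i\omega)$. So \eqref{eq:induction} is Lemma~\ref{lem:smooth} with $N=2$. Let now $p\ge1$.

\begin{itemize}
\item[1.] \emph{Grouping the components.} Put $T_0:=\max_{k\in K}t_k$. Let $T_{n+1}>0$ be the largest number such that $\Omega_j(T_{n+1})\le\Omega_j(T_n)/N$ for all $j$. Equality holds for some active index $j(n)$. Concavity gives $T_{n+1}\le T_n/N$, and therefore
\begin{equation}\label{eq:drop}
\psi_k(T_{n+1})\le\psi_k(T_n)/N\qquad\hbox{for all $k$ and $n$}.
\end{equation}
The sets $K_n:=\{k\in K:T_{n+1}<t_k\le T_n\}$, $n\ge0$, partition $K$. Put $F_n:=\sum_{k\in K_n}\mu_kU_k$. In points 2--4 we show that
\begin{equation}\label{eq:group}
\norm{F_n}_q^q\le CN^{8p}\mu(K_n).
\end{equation}

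\item[2.] \emph{Frequencies away from resonance.} Let $E_k:=\{\omega:|\Delta_k(i\omega)|\le Nt_k\}$. For $\omega\notin E_k$ take $\zeta=t_k+\Delta_k(i\omega)$ and $\zeta'=\Delta_k(t_k+i\omega)$. By Lemma~\ref{lem:basic},
\[
|\zeta|\ge Nt_k\ge\psi_k(t_k),\qquad\re\zeta'\ge\psi_k(t_k),\qquad|\zeta-\zeta'|\le5\psi_k(t_k).
\]
So \eqref{eq:compare} gives $U_k(\omega)\le6^3P_k(t_k+i\omega)$, and Lemma~\ref{lem:smooth} yields
\[
\Big\|\sum_{k\in K_n}\mu_kU_k\mathbf 1_{\RR\setminus E_k}\Big\|_q^q\le C(\log N)^{q-1}\mu(K_n)\le CN^{8p}\mu(K_n).
\]

\item[3.] \emph{A net of phases.} Fix $n$, and put $j:=j(n)$ and $\rho:=\Omega_j(T_n)/N^2>0$. For $k\in K_n$,
\begin{equation}\label{eq:mesh}
|\gamma_{jk}|\rho=|\gamma_{jk}|\Omega_j(T_{n+1})/N\le\psi_k(t_k)/N\le t_k.
\end{equation}
Suppose that $E_k\ne\emptyset$ and let $v$ be its diameter. If $v\ge t_k$, then $\psi_k(v)\le Nv$, and \eqref{eq:diameter} gives $v\le2Nt_k+4N\sqrt{t_kv}$. Thus in every case $v\le25N^2t_k$. By Lemma~\ref{lem:basic}(ii), the set $\hat\nu_j(iE_k)$ has diameter at most
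\[
4\Omega_j(25N^2t_k)\le100N^2\Omega_j(T_n)=100N^4\rho.
\]
Let $W$ be a maximal $\rho$-separated subset of $\overline\DD$. For $w\in W$ let $K_{n,w}$ consist of those $k\in K_n$ for which $|w-\hat\nu_j(i\omega)|\le\rho$ for some $\omega\in E_k$. A comparison of areas shows that each $k$ belongs to at most $CN^8$ of these sets. Hence
\begin{equation}\label{eq:overlap}
\sum_{w\in W}\mu(K_{n,w})\le CN^8\mu(K_n).
\end{equation}

\item[4.] \emph{Removing one delay.} For $w\in W$ let $U_k^w$ be defined as $U_k$, but with $\nu_j$ replaced by $w\delta_0$. The new delay law has $p-1$ active indices, and its functions $\psi_k$ do not exceed the old ones. So the induction hypothesis applies to it with the same $t_k$ and $N$.

Given $\omega$, choose $w\in W$ with $|w-\hat\nu_j(i\omega)|\le\rho$. Every $k\in K_n$ with $\omega\in E_k$ then lies in $K_{n,w}$. By \eqref{eq:mesh} and \eqref{eq:compare} it satisfies $U_k(\omega)\le8U_k^w(\omega)$. Therefore, pointwise on $\RR$,
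\[
\Big(\sum_{k\in K_n}\mu_kU_k\mathbf 1_{E_k}\Big)^q\le8^q\sum_{w\in W}\Big(\sum_{k\in K_{n,w}}\mu_kU_k^w\Big)^q.
\]
By the induction hypothesis and \eqref{eq:overlap}, the integral of the right side is at most $CN^{8(p-1)}N^8\mu(K_n)$. Together with point 2 this proves \eqref{eq:group}.

\item[5.] \emph{Averages of one group.} Let $\ell_n$ be the integer power of $2$ in $[T_n,2T_n)$, and let $k\in K_n$. By \eqref{eq:drop},
\[
\psi_k(\ell_{n+2})\le2\psi_k(T_{n+2})\le2\psi_k(T_{n+1})/N\le2t_k.
\]
So $\Delta_k(i\omega)$ varies by at most $8t_k$ on any interval of length $\ell_{n+2}$, and \eqref{eq:compare} gives
\begin{equation}\label{eq:fine}
F_n\le9^3\,\EE_{\ell_{n+2}}F_n.
\end{equation}
Also $\re\Delta_k(\ell_n+i\omega)\ge\ell_n\ge t_k$. Thus \eqref{eq:average} and \eqref{eq:compare} give
\begin{equation}\label{eq:coarse}
(\EE_{\ell_n}U_k)(\omega)\le2\pi\re\frac1{t_k+\Delta_k(\ell_n+i\omega)}\le16\pi P_k(\ell_n+i\omega).
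\end{equation}

\item[6.] \emph{Summing the groups.} The sequence $(\ell_n)$ is nonincreasing. Apply Proposition~\ref{prop:Rosenthal} to the functions $\EE_{\ell_{n+2}}F_n$, once for even and once for odd $n$. With \eqref{eq:fine} this gives
\[
\Big\|\sum_nF_n\Big\|_q^q\le C\Big\|\sum_n\EE_{\ell_n}F_n\Big\|_q^q+C\sum_n\norm{F_n}_q^q.
\]
The second term is at most $CN^{8p}\mu(K)$ by \eqref{eq:group}. For the first, put $h_k:=\ell_n$ when $k\in K_n$. Since $h_k\ge t_k$, we have $\psi_k(h_k)\le Nh_k$. So \eqref{eq:coarse} and Lemma~\ref{lem:smooth} bound this term by $C(\log N)^{q-1}\mu(K)\le CN^{8p}\mu(K)$.
\end{itemize}

This proves \eqref{eq:induction}, and the lemma follows because $p\le d$.\qed

\end{document}
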